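# Diffusion Maps and Topology without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for recovering the cohomology of a $d$-dimensional manifold from samples, through Hodge Laplacians or simplicial complexes, require a number of points exponential in $d$. We show that the intrinsic dimension can be replaced by an effective dimension $B$, the defect in a logarithmic Sobolev inequality for the diffusion on the manifold. For manifolds in the unit ball of $\mathbb R^n$ with reach bounded below and a regular density, $n\,d^{O(1)}e^{O(B)}$ noisy samples determine all homotopy, homology and cohomology groups up to a degree proportional to $d$. This is polynomial in $d$ when the Ricci curvature is positive of order $d$, and in examples with few slow and many fast variables. Three lower bounds show that the exponential in $B$, the polynomial in $d$ and a restriction on the degree are all necessary.

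**Mathematics Subject Classification:** Primary: 62R40, 62R30; Secondary: 58A14, 58J65, 60E15.

## 1 Introduction

Manifold learning tries to escape the **curse of dimensionality** by assuming that data in $\mathbb R^n$ lie on a manifold of smaller dimension $d$. Diffusion Maps [CL06] describe this manifold through the transition probabilities of a diffusion, and Vector Diffusion Maps [SW12] add the transport of tangent vectors. Almeida Gomez and Duque Franco [AD25] carried the construction to $k$-forms. They approximate the exterior derivative with a Gaussian kernel, in order to read the topology of high-dimensional data from the Hodge Laplacian.

Several consistency results now support this program. Lerch, Wahl and Zamolodtchikov [LWZ25] bound the error of empirical Dirichlet forms. Lê [Le26] proves spectral convergence and recovers Betti numbers and harmonic forms. Lee and Maggs [LM26] prove convergence of harmonic $1$-forms on Vietoris–Rips complexes. For homology itself, the benchmark is the theorem of Niyogi, Smale and Weinberger [NSW08], with lower bounds in [BRS+12, Wei14].

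These guarantees move the curse from $n$ to $d$. They need sample points that are close to each other compared with the reach. Already on the unit sphere $S^d$, a sample of size $e^{o(d)}$ has all its mutual distances equal to $\sqrt2+o(1)$. Yet diffusion maps are applied to systems with many degrees of freedom, most of which equilibrate quickly [CKL+08]. This raises a question: can topology be inferred from a sample that is far too small to cover the manifold?

In this work we show that it can, and we determine the logarithm of the required sample size up to constant factors. To our knowledge, this is the first guarantee for homology inference over a nonparametric class of manifolds that is polynomial in the intrinsic dimension. The contributions are the following.

* We recover the topology in all degrees $k\le cd$ from $n\,d^{O(1)}e^{O(B)}$ samples, where $B$ is the effective dimension (Theorem 3.1). Each sample may be moved adversarially by a constant distance. No spectral gap of the Hodge Laplacian is assumed.
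* We prove that $e^{B}$ samples are necessary up to a constant, that the exponent of $d$ cannot be universal, and that the middle degree needs $e^{\Omega(d)}$ samples even when $B=0$ (Theorem 3.2).
* We prove that the image of the diffusion map, known up to a constant Wasserstein error, determines the topology in these degrees (Proposition 4.3). The main tool is a dimension-free selection lemma for Gaussian averages (Lemma A.1).

The results concern the number of samples. Our estimator is an exhaustive search, and we do not claim polynomial running time.

Several ingredients are borrowed. The tests follow Yatracos [Yat85], and the growth of neighborhoods follows Gromov and Milman [GM83]. Counting Lipschitz functions by Hermite truncation is standard; see [BK25]. Stochastic flows were used to deform cycles by Elworthy and Rosenberg [ER96]. Lemma A.1 is related in spirit to Gromov's waist inequality [Gro03], and its proof uses an index count as in Andreotti and Frankel [AF59].

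Section 2 fixes notation, and Section 3 states the theorems. Section 4 constructs the estimator, Section 5 gives examples, and Section 6 lists open questions. Appendices A and B prove Theorem 3.1, and Appendix C proves Theorem 3.2.

## 2 Preliminaries

In what follows, $\mathcal M$ is a smooth closed submanifold of the closed unit ball of $\mathbb R^n$, possibly disconnected, of dimension at most $d$, where $d\ge2$. It carries a probability measure $\mu=q\,dVol$ with $q$ smooth and positive. Its *reach* is the supremum of the $r$ such that every point within distance $r$ of $\mathcal M$ has a unique nearest point in $\mathcal M$. Distances and Lipschitz constants are Euclidean, and $\|\cdot\|$ is the operator norm.

### 2.1 Diffusion Maps

Consider the generator and semigroup
$$\mathcal L=\frac1d\big(\operatorname{div}\nabla+\nabla\log q\cdot\nabla\big),\qquad P_t=e^{t\mathcal L}.$$
The measure $\mu$ is invariant. The factor $1/d$ makes the diffusion on a $d$-manifold travel a distance of order one in unit time.

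Let $\nu_x^t$ be the law at time $t$ of the diffusion started at $x$. The diffusion map is $x\mapsto\nu_x^t$, and we call
$$\mathcal D_t(\mathcal M,\mu)=\{\nu^t_x: x\in\mathcal M\}$$
the **diffusion image**. We compare these measures in the Wasserstein distance
$$W_1(\alpha,\beta)=\sup\{\alpha(\varphi)-\beta(\varphi):\ \varphi:\mathbb R^n\to\mathbb R\text{ is 1-Lipschitz}\},$$
which also makes sense for measures on different manifolds.

### 2.2 Hodge Laplacians and topology

By the Hodge theorem, the kernel of the Hodge Laplacian $\Delta^k$ is isomorphic to $H^k(\mathcal M;\mathbb R)$. We recover more than this group.

**Definition 1.** Two manifolds $\mathcal M,\mathcal M'$ *agree up to degree $k$* if there is a map from the $(k+1)$-skeleton of a triangulation of $\mathcal M$ to $\mathcal M'$ that induces a bijection on components and isomorphisms on $\pi_j$, $H_j(\cdot;G)$ and $H^j(\cdot;G)$, for all $j\le k$ and all abelian groups $G$.

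The skeleton has the same groups as $\mathcal M$ in these degrees. The isomorphisms respect cup products of total degree at most $k$.

## 3 Recovery of the topology

### 3.1 The effective dimension

Write $\operatorname{Ent}_\mu(g)=\int g\log g\,d\mu-\mu(g)\log\mu(g)$. For $0<\tau\le1$, $A\ge1$ and $B\ge0$, let $\mathcal C=\mathcal C(n,d,\tau,A,B)$ be the class of pairs $(\mathcal M,\mu)$ such that:

* **H1.** The reach of $\mathcal M$ is at least $\tau$.
* **H2.** $|\nabla\log q|\le Ad$ and $\|\nabla^2\log q\|\le Ad$.
* **H3.** Every Lipschitz function $f$ satisfies
$$\operatorname{Ent}_\mu(f^2)\le\frac Ad\int|\nabla f|^2d\mu+B\int f^2d\mu .$$

Condition H2 allows the density to vary by factors exponential in $d$. Condition H3 holds for every pair with some finite $B$, and we call the least such $B$ the **effective dimension** at scale $A$. Informally, $e^B$ counts the regions between which the diffusion does not equilibrate in bounded time.

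### 3.2 Recovery using sample points

**Theorem 3.1.** *Given $\tau$ and $A$, there are positive constants $c,\varepsilon,C$ such that, for all $n,d,B$, some estimator has the following property. Let $(\mathcal M,\mu)\in\mathcal C$, let $X_1,\dots,X_N$ be independent with law $\mu$, and let $Y_i$ be arbitrary points with $|Y_i-X_i|\le\varepsilon$. If $0<\delta<1$ and*
$$N\ge n\,d^{C}e^{CB}\log(2/\delta),$$
*then, with probability at least $1-\delta$, the estimator applied to $Y_1,\dots,Y_N$ returns a manifold $\widehat{\mathcal M}$ that agrees with $\mathcal M$ up to degree $\lfloor cd\rfloor$. In particular,*
$$\dim\ker\Delta^k_{\widehat{\mathcal M}}=\dim\ker\Delta^k_{\mathcal M}\qquad\text{for all }k\le cd .$$
*When $B+1\le cd$, the factor $e^{CB}$ can be replaced by $e^{2B}$.*

We say that an invariant *requires* $N_0$ samples if every estimator that finds it from noiseless data, with probability at least $3/4$ for each pair in $\mathcal C$, uses $N\ge N_0$ points.

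**Theorem 3.2.** *Let $n\ge d+1$.*

1. *If $\tau\le1/10$ and $1\le B\le d/2$, then the Betti number $b_0$ requires $e^B/4$ samples.*
2. *For every integer $\ell\ge3$ there are $\tau,A,C_\ell$ such that, for $B=0$, $d\ge C_\ell$ and $n\ge C_\ell d$, the group $H_1(\mathcal M;\mathbb Z)$ requires $d^{(\ell-1)/2}/C_\ell$ samples.*
3. *There are absolute constants $\tau,A$ such that, for $B=0$ and $d=2j+1$, the Betti number $b_j$ requires $(10/9)^j/4$ samples.*

Fix $\tau$ small and $A$ large. Suppose that $d$ is large, $C_3d\le n\le d^{O(1)}$ and $B\le d/2$. By the two theorems, the optimal sample size $N^*$ for degrees up to $cd$ satisfies
$$\log N^*\asymp B+\log d .$$

## 4 Test-based computations

The estimator learns the diffusion image, and the diffusion image determines the topology. The three propositions of this section are proved in Appendix B. All constants may depend on $\tau$ and $A$, but never on $n$, $d$ or $B$.

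### 4.1 A finite list of transition probabilities

**Proposition 4.1.** *For $\varepsilon\in(0,1)$ and $T>0$ there is $C'$ with the following property. If $d\ge C'$, there is a set $\mathcal N$ of probability measures on $\mathbb R^n$ with finite first moments and*
$$\log|\mathcal N|\le n\,d^{C'},$$
*such that every $\nu^T_x$, for every pair satisfying H1 and H2, is within $W_1$-distance $\varepsilon$ of $\mathcal N$.*

### 4.2 Implementation of the estimator

Fix $\varepsilon$, let $T=T_\varepsilon$ be the time given by Lemma B.3, and take $\mathcal N$ as above. Put
$$\rho=e^{-B-1},\qquad m=\lfloor1/\rho\rfloor .$$
For $\alpha,\beta\in\mathcal N$, choose a 1-Lipschitz function $\varphi_{\alpha\beta}$ with $\alpha(\varphi_{\alpha\beta})=0$ and $\beta(\varphi_{\alpha\beta})=W_1(\alpha,\beta)$. A **test** is a function
$$\psi=\max_{\beta\in\mathcal B}\varphi_{\alpha\beta},\qquad\alpha\in\mathcal N,\quad\mathcal B\subseteq\mathcal N,\quad1\le|\mathcal B|\le m .$$
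There are at most $|\mathcal N|^{m+1}$ tests, and each is 1-Lipschitz.

**Algorithm 1** (for $B+1\le cd$).

**Input:** the points $Y_1,\dots,Y_N$ and the parameters of $\mathcal C$.

1. Mark each test $\psi$ for which $\psi(Y_i)\le4\varepsilon$ for more than $\rho N/2$ indices $i$.
2. Call $(\mathcal M',\mu')\in\mathcal C$ *compatible* if every test with $\mu'(\psi\le3\varepsilon)\ge\rho$ is marked, and no test with $\mu'(\psi\le5\varepsilon)\le\rho/8$ is marked.

**Return** a compatible pair, chosen as a function of the marks, or a fixed pair if there is none.

**Proposition 4.2.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that, if $B+1\le cd$, the diffusion images at time $T_\varepsilon$ of any two compatible pairs are within Hausdorff distance $13\varepsilon$ for $W_1$.*

### 4.3 From diffusion images to topology

**Proposition 4.3.** *There are $\varepsilon\in(0,\tau/100)$ and $c>0$ with the following property. If $B+1\le cd$, and two pairs in $\mathcal C$ have diffusion images at time $T_\varepsilon$ within Hausdorff distance $13\varepsilon$, then their manifolds agree up to degree $\lfloor cd\rfloor$.*

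The manifolds themselves need not be close in Hausdorff distance. They may differ on regions of exponentially small measure, which the sample never visits. The proposition shows that these regions do not affect the topology in low degrees.

## 5 Examples

### 5.1 Spheres and projective spaces

Suppose that $\operatorname{Ric}-\nabla^2\log q\ge2d/A$. By the Bakry–Émery criterion [BGL14], H3 holds with $B=0$. Under H1 and H2, a sample of size $n\,d^{O(1)}$ therefore suffices.

This covers round spheres, and real and complex projective spaces embedded by $x\mapsto xx^*$, with constants independent of $d$. The class also contains the images of the sphere under bi-Lipschitz maps with three bounded derivatives, with the image measure (see Appendix C). In particular, it is not a finite-dimensional family.

### 5.2 Slow and fast variables

Let $\mathcal Y$ be any fixed closed manifold of dimension $r$, with the uniform measure. Its heat kernel is $O(t^{-r/2})$ for small $t$, so it satisfies H3 with $B=\frac r2\log d+O(1)$ [DS84]. Defects add under products. Hence $\mathcal Y\times S^{d-r}$, rescaled into the unit ball, has effective dimension at most $\frac r2\log d+O(1)$.

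The sample size is again $n\,d^{O(1)}$, and the topology in low degrees is that of $\mathcal Y$, which is arbitrary. The estimator is not told that a product structure exists.

## 6 Conclusions and future directions

In degrees up to a fixed fraction of $d$, the cost of topological inference is exponential in the effective dimension and only polynomial in the intrinsic dimension. In the middle degree the curse of dimensionality remains.

We leave three questions open. The first is which subclasses admit an efficient algorithm. The second is whether the nonzero Hodge eigenvalues can be estimated from equally few points. The third concerns the constants, which depend very poorly on $\tau$ and $A$. For this reason our bound is not useful for the torus $(S^1)^d$, whose reach in the unit ball is $d^{-1/2}$.

## Appendix A. Continuous selections below Gaussian averages

Every function takes a value no larger than its average. We show that such a point can be chosen continuously in $k$ parameters, at a cost independent of the dimension. Here $G$ is a standard Gaussian vector in $\mathbb R^n$. All complexes below are finite simplicial complexes.

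**Lemma A.1.** *Let $K$ be a complex of dimension at most $k$. Let $F:K\times\mathbb R^n\to\mathbb R$ be bounded, continuous, and 1-Lipschitz in the second variable. Then there is a continuous map $Z:K\to\mathbb R^n$ with*
$$F(p,Z(p))\le\mathbb E F(p,G)+2\sqrt{k+1}\qquad\text{for all }p\in K.$$

**Proof.** Put $\lambda=\sqrt{k+3}$ and
$$F^\sharp(p,z)=\sup_w\Big[F(p,z+w)-\frac{|w|^2}{2\lambda}\Big],\qquad u_s(p,z)=\mathbb E F^\sharp(p,z+\sqrt s\,G).$$
The function $F^\sharp$ is bounded, continuous and 1-Lipschitz in $z$. Moreover $F\le F^\sharp\le F+\lambda/2$, and $F^\sharp+|z|^2/(2\lambda)$ is convex in $z$. Hence
$$\nabla^2u_s\ge-1/\lambda,\qquad \partial_su_s=\tfrac12\operatorname{tr}\nabla^2u_s,\qquad F\le u_s+\sqrt{sn}.$$
Fix a small $s_0>0$. For $s\in[s_0,1]$, each $z$-derivative of $u_s$ is continuous in $(p,z)$ and uniformly bounded.

We claim that, for every continuous $Z$ and all $s_0\le s-\theta<s\le1$, there is a continuous $Z'$ with
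$$u_{s-\theta}(p,Z'(p))\le u_s(p,Z(p))+\theta\,\frac{k+3}{2\lambda}+O(\theta^{3/2}).\tag{A.1}$$
The implied constant may depend on $n,F,k,s_0$, but not on $Z,s,\theta$.

The claim implies the lemma. Start from $Z=0$ at $s=1$ and descend to $s_0$ in equal steps $\theta$. The final map satisfies
$$F(p,Z(p))\le\mathbb EF(p,G)+\sqrt{k+3}+\sqrt{s_0n}+O(\sqrt\theta).$$
Since $\sqrt{k+3}<2\sqrt{k+1}$, it suffices to take first $s_0$ and then $\theta$ small.

To prove the claim, let $g_p$ and $Q_p$ be the gradient and Hessian of $u_s$ at $(p,Z(p))$. For $|v|\le2n$, Taylor's formula gives
$$u_{s-\theta}(p,Z+\sqrt\theta v)=u_s(p,Z)+\sqrt\theta\langle g,v\rangle+\frac\theta2\big(Q(v,v)-\operatorname{tr}Q\big)+O(\theta^{3/2}).$$
Also $\sqrt\theta\langle g,v\rangle\le\frac\theta{2\lambda}+\frac\lambda2\langle g,v\rangle^2$. Set
$$\widetilde Q=Q+\frac\lambda\theta gg^T,\qquad r=\Big(-\operatorname{tr}Q-\frac{k+2}\lambda\Big)_+\le\frac n\lambda .$$
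Then (A.1) holds for $Z'=Z+\sqrt\theta v$, provided that $v$ is a continuous field with $|v|\le2n$ and $\widetilde Q(v,v)\le-r$.

Let $K_0=\{\operatorname{tr}Q\le-(k+2)/\lambda\}$ and $\beta=1/(n\lambda)$. On $K_0$, at least $k+2$ eigenvalues of $Q$ are at most $-\beta$. Otherwise $Q\ge-1/\lambda$ would give $\operatorname{tr}Q>-(k+1)/\lambda-n\beta=-(k+2)/\lambda$. By interlacing, at least $k+1$ eigenvalues of $\widetilde Q$ are at most $-\beta$ on $K_0$.

Choose a piecewise linear family of symmetric matrices $\widehat Q_p$ with $\|\widehat Q-\widetilde Q\|\le\beta/4$. Let $S_p$ be the positive part of the matrix $-\widehat Q_p-\frac\beta2I$. It is continuous and semialgebraic in $p$, and has rank at least $k+1$ on $K_0$. The semialgebraic set
$$\{(p,w):\operatorname{rank}S_p\ge k+1,\ S_pw=0\}$$
has dimension at most $k+(n-k-1)<n$. So some $w\in\mathbb R^n$ satisfies $S_pw\ne0$ for all $p\in K_0$.

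On $K_0$, the unit field $e=S_pw/|S_pw|$ satisfies $\widehat Q(e,e)\le-\beta/2$, and hence $\widetilde Q(e,e)\le-\beta/4$. Take $v=2\sqrt{r/\beta}\,e$ on $K_0$ and $v=0$ elsewhere. This field is continuous because $r$ is continuous and vanishes outside $K_0$. It satisfies both requirements. ∎

Given $M$ such functions $F_i$, apply the lemma to $\max_i\big(F_i-\mathbb EF_i(p,G)\big)$. By Gaussian concentration, this function has mean at most $\sqrt{2\log M}$. We obtain a single continuous $Z$ with
$$F_i(p,Z(p))\le\mathbb EF_i(p,G)+2\sqrt{k+1}+\sqrt{2\log M}\qquad\text{for all }i,p.\tag{A.2}$$

## Appendix B. Proof of Theorem 3.1

In this appendix, $C$ denotes constants that depend only on $\tau$ and $A$. Let $\Pi_x$ be the orthogonal projection onto $T_x\mathcal M$, let $\pi$ be the nearest-point projection onto $\mathcal M$, and put $b=\nabla\log q/d$.

We use the following standard consequences of H1 [Fed59, NSW08, BLW19].

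* The second fundamental form has norm at most $1/\tau$.
* The geodesic distance satisfies $d_{\mathcal M}(x,y)\le2|x-y|$ whenever $|x-y|\le\tau$.
* The map $\pi$ is 2-Lipschitz on $\{\operatorname{dist}(\cdot,\mathcal M)\le\tau/2\}$, and $\pi(x+w)=x$ for normal vectors $w$ at $x$ with $|w|<\tau$.
* For all $x,y\in\mathcal M$, the following inequality holds, and it is equivalent to H1:
$$|(I-\Pi_x)(y-x)|\le|y-x|^2/(2\tau).\tag{B.1}$$

Together with H2, these facts show that $x\mapsto\Pi_x$ and $x\mapsto b(x)$ are $C$-Lipschitz.

The Gauss equation gives $\operatorname{Ric}-\nabla^2\log q\ge-\kappa d$, with $\kappa=2/\tau^2+A$. Let $\varphi$ be 1-Lipschitz. The gradient bound $|\nabla P_t\varphi|\le e^{\kappa t}$ and the local logarithmic Sobolev inequality [BGL14, Chapter 5] give
$$\operatorname{Lip}(P_t\varphi)\le L_t:=2e^{\kappa t}/\tau,\tag{B.2}$$
$$\nu_x^t\big(|\varphi-P_t\varphi(x)|\ge r\big)\le2e^{-\gamma_tdr^2},\qquad\gamma_t=\frac{\kappa}{2(e^{2\kappa t}-1)}.\tag{B.3}$$
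For positive $f$, the log-Harnack inequality [Wan10] gives
$$P_1\log f(x)\le\log P_1f(y)+C\,d\,d_{\mathcal M}(x,y)^2.\tag{B.4}$$

### B.1 Approximation of the diffusion by a random walk

For a vector $z$, let $\bar z$ be its nearest point in the ball of radius $\sqrt d$. For $z\in T_x\mathcal M$ and $h$ with $Ah+\sqrt{2h}\le\tau/2$, define
$$E_h(x,z)=\pi\big(x+hb(x)+\sqrt{2h/d}\;\bar z\big).$$

**Lemma B.1.** *If $Z$ is a standard Gaussian vector in $T_x\mathcal M$, then the law of $E_h(x,Z)$ is within $W_1$-distance $C(h^{3/2}+\sqrt{h/d})$ of $\nu_x^h$. Moreover, for 1-Lipschitz $\varphi$,*
$$|P_s\varphi-P_{s'}\varphi|\le C\sqrt{|s-s'|}.\tag{B.5}$$

**Proof.** The diffusion started at $x$ satisfies
$$dX_s=\big(b+H/d\big)(X_s)\,ds+\sqrt{2/d}\;\Pi_{X_s}dW_s .$$
Here $H$ is the trace of the second fundamental form, a normal vector with $|H|\le d/\tau$. Let $R=\sup_{s\le h}|X_s-x|$. The martingale part has quadratic variation at most $2h$. The Burkholder–Davis–Gundy inequality, whose constant is independent of the dimension, gives $\mathbb ER^4\le Ch^2$ for $h\le1$. This implies (B.5).

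Consider $v=\Pi_x(X_h-x)$. Since $\Pi_xH(X_s)=(\Pi_x-\Pi_{X_s})H(X_s)$, the drift part of $v$ differs from $hb(x)$ by at most $ChR$.

By the martingale representation theorem, on an enlarged probability space the martingale part of $v$ equals $\sqrt{2/d}\int_0^h\sigma_s\,d\widetilde W_s$. Here $\widetilde W$ is a Brownian motion in $T_x\mathcal M$ and $\sigma_s=(\Pi_x\Pi_{X_s}\Pi_x)^{1/2}$. On $T_x\mathcal M$,
$$\|\sigma_s-I\|\le\|\Pi_x(I-\Pi_{X_s})\Pi_x\|\le\|\Pi_x-\Pi_{X_s}\|^2\le CR^2 .$$
By Itô's isometry, the martingale part is within $Ch^{3/2}$ in $L^2$ of $\sqrt{2h/d}\,Z$, where $Z=\widetilde W_h/\sqrt h$. Also $\mathbb E|Z-\bar Z|\le1$, because $|Z|$ has mean at most $\sqrt d$ and variance at most $1$. Hence $w=hb(x)+\sqrt{2h/d}\,\bar Z$ satisfies
$$\mathbb E|w-v|\le C\big(h^{3/2}+\sqrt{h/d}\big).$$

It remains to show that $|\pi(x+w)-X_h|\le2|w-v|+CR^3$. This is trivial if $R>\tau/2$. Otherwise put
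$$e=(I-\Pi_x)(X_h-x),\qquad y=X_h-(I-\Pi_{X_h})e .$$
By (B.1), $|e|\le R^2/(2\tau)$, so $\pi(y)=X_h$. Furthermore $|x+v-y|=|(\Pi_{X_h}-\Pi_x)e|\le CR^3$. The Lipschitz bound for $\pi$ finishes the proof. ∎

**Proof of Proposition 4.1.** Put $h=T/J$, and iterate $E_h$ for $J$ steps from $x$, with independent Gaussian inputs. Apply Lemma B.1 to the functions $P_{T-jh}\varphi$ and sum over $j$. By (B.2), the law of the endpoint is within
$$CJL_T\big(h^{3/2}+\sqrt{h/d}\big)$$
of $\nu_x^T$. Choose $J$ large, and then $d$ large, so that this is at most $\varepsilon/3$.

We now write the endpoint as a Lipschitz function of a Gaussian vector. Carry along an orthonormal frame $O:\mathbb R^{\dim\mathcal M}\to T_x\mathcal M$, updated by the alignment used in [SW12]:
$$x'=E_h(x,Oz),\qquad O'=\Pi_{x'}O\,(O^T\Pi_{x'}O)^{-1/2}.$$
For small $h$, the spectrum of $O^T\Pi_{x'}O$ lies in $[1/2,1]$. On such matrices the inverse square root is Lipschitz in operator norm, by its power series. Since $|\bar z|\le\sqrt d$, the pair $(x',O')$ is a $C$-Lipschitz function of $(x,O,z/\sqrt d)$.

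Thus the endpoint is $F(G)$, where $G$ is standard Gaussian in $\mathbb R^{Jd}$, $|F|\le1$ and $\operatorname{Lip}F\le C^J/\sqrt d$. Expand $F$ in orthonormal Hermite polynomials, with coefficients $F_I\in\mathbb R^n$. Then
$$\sum_I|I|\,|F_I|^2=\mathbb E\|\nabla F\|_{HS}^2\le JC^{2J}.$$
So truncation at a degree $D$ independent of $d$ and $n$ changes $F$ by at most $\varepsilon/3$ in $L^2$.

The truncation lies in the unit ball of a Hilbert space of dimension at most $n(Jd+1)^D$. This ball has an $\varepsilon/3$-net of cardinality at most $(9/\varepsilon)^{n(Jd+1)^D}$. Let $\mathcal N$ consist of the laws of the elements of this net. ∎

### B.2 Consequences of the logarithmic Sobolev inequality

If $f$ vanishes outside $\Omega$, Jensen's inequality gives $\operatorname{Ent}_\mu(f^2)\ge\log(1/\mu(\Omega))\int f^2d\mu$. By H3,
$$\int|\nabla f|^2d\mu\ge\frac dA\Big(\log\frac1{\mu(\Omega)}-B\Big)\int f^2d\mu.\tag{B.6}$$
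For $S\subseteq\mathcal M$, write $S^r=\{y\in\mathcal M:\operatorname{dist}(y,S)\le r\}$.

**Lemma B.2.** *For $x\in\mathcal M$ and $0<r\le\tau$, we have $\mu(\{x\}^r)\ge\exp(-B-Cd/r^2)$.*

**Proof.** Let $u(y)=(r^2-|y-x|^2)_+$ and $I_i=\int u^id\mu$. On $\{u>0\}$ we have $d\,|\mathcal Lu|\le j$, where $j=\lceil(4+2A)d\rceil$. By (B.1), we also have $|\nabla u|^2\ge r^2-u$ there. Integration by parts gives
$$(2j-1)(r^2I_{2j-2}-I_{2j-1})\le(2j-1)\int u^{2j-2}|\nabla u|^2d\mu\le jI_{2j-1}.$$
Hence $r^2I_{2j-2}\le2I_{2j-1}$. By Cauchy–Schwarz, $r^2I_{2j-1}\le2I_{2j}$. Therefore
$$\int|\nabla u^j|^2d\mu\le j^2I_{2j-1}\le2j^2r^{-2}I_{2j}.$$
Apply (B.6) to $f=u^j$. ∎

**Lemma B.3.**​ *For $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and a time $T_\varepsilon$, decreasing in $\varepsilon$, with the following property. If $B+1\le c_\varepsilon d$, $S\subseteq\mathcal M$ is closed, and $\nu_x^{T_\varepsilon}(S)\ge1/2$ for some $x$, then $\mu(S^\varepsilon)\ge\rho$.*

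**Proof.** Let $f_t=d\nu_x^t/d\mu$ and $\mathcal H_t=\operatorname{Ent}_\mu(f_t)$. Apply (B.4) to $f_1$, on the component of $x$. This gives $e^{\mathcal H_1-Cd}\le P_1f_1(y)$ for $y\in\{x\}^\tau$. Integrating in $y$ and using Lemma B.2, we get $\mathcal H_1\le B+Cd$. By H3,
$$\mathcal H_t'=-\frac4d\int|\nabla\sqrt{f_t}|^2d\mu\le-\frac4A(\mathcal H_t-B),$$
so $\mathcal H_t\le B+Cde^{-4(t-1)/A}$ for $t\ge1$.

Put $\ell(r)=\log(1/\mu(S^r))-B$. The partition into $S$ and its complement gives $\mathcal H_t\ge\nu_x^t(S)\log(1/\mu(S))-\log2$. Thus $\nu_x^t(S)\ge1/2$ implies
$$\ell(0)\le\Lambda:=B+2+2Cde^{-4(t-1)/A}.$$

Let $j\ge1$ be an integer and $r_j=2\sqrt{A/(jd)}$. We claim that $\ell(r)\le j+1$ implies $\ell(r+r_j)\le j$. If not, then $\mu(S^{r+r_j})<e\,\mu(S^r)$. Take a $1/r_j$-Lipschitz function $f$ that equals $1$ on $S^r$ and vanishes outside $S^{r+r_j}$. Then
$$\int|\nabla f|^2d\mu\le\frac e4\,\frac{jd}A\int f^2d\mu,$$
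which contradicts (B.6).

Summing $r_j$ over $j\le\Lambda$ gives $\ell(4\sqrt{A\Lambda/d})\le1$. Finally, $4\sqrt{A\Lambda/d}\le\varepsilon$ if $c_\varepsilon$ is small and $t=T_\varepsilon:=1+\frac A4\log(C/\varepsilon^2)$, with $C$ large. ∎

**Proof of Proposition 4.2.** Write $T=T_\varepsilon$. Take $c\le c_\varepsilon$ so small that $B+1\le cd$ implies both the hypothesis of Proposition 4.1 and
$$2e^{-\gamma_Td\varepsilon^2}\le\rho/8.\tag{B.7}$$

We first show that a diffusion image cannot contain $m+1$ measures $\nu_i$ at mutual distances greater than $4\varepsilon$. Otherwise, choose 1-Lipschitz functions $\chi_{ij}=\chi_{ji}$ with $|\nu_i(\chi_{ij})-\nu_j(\chi_{ij})|>4\varepsilon$, and set
$$S_i=\{y\in\mathcal M:|\chi_{ij}(y)-\nu_i(\chi_{ij})|\le\varepsilon\text{ for all }j\ne i\}.$$
By (B.3) and (B.7), $\nu_i(S_i)\ge7/8$. The $m+1$ sets $S_i^\varepsilon$ are disjoint, and each has $\mu$-measure at least $\rho$ by Lemma B.3. This is impossible because $(m+1)\rho>1$.

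Now let $(\mathcal M,\mu)$ and $(\mathcal M',\mu')$ be compatible, with diffusion images $\mathcal D$ and $\mathcal D'$. Suppose that some $\nu\in\mathcal D$ is farther than $13\varepsilon$ from $\mathcal D'$. Choose $\alpha\in\mathcal N$ within $\varepsilon$ of $\nu$. Take a maximal family in $\mathcal D'$ with mutual distances greater than $4\varepsilon$, and replace each member by an element of $\mathcal N$ within $\varepsilon$ of it.

The resulting set $\mathcal B$ has at most $m$ elements. Every measure in $\mathcal D'$ is within $5\varepsilon$ of $\mathcal B$, and $W_1(\alpha,\beta)>11\varepsilon$ for all $\beta\in\mathcal B$. Let $\psi$ be the test defined by $\alpha$ and $\mathcal B$.

Since $\nu(\varphi_{\alpha\beta})\le\varepsilon$ for each $\beta$, (B.3) and (B.7) give $\nu(\psi\le2\varepsilon)\ge7/8$. By Lemma B.3, $\mu(\psi\le3\varepsilon)\ge\rho$, so $\psi$ is marked.

On the other hand, each $\nu'\in\mathcal D'$ satisfies $\nu'(\psi)>6\varepsilon$, and hence $\nu'(\psi\le5\varepsilon)\le\rho/8$. By invariance, $\mu'$ is a mixture of these measures. Thus $\mu'(\psi\le5\varepsilon)\le\rho/8$, so $\psi$ is not marked. This contradiction, together with symmetry, proves the proposition. ∎

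### B.3 Homotopies that follow the diffusion

**Lemma B.4.** *Given $T,\eta>0$ and an integer $M$, there is $c>0$ with the following property. Let $K$ be a complex with $\dim K+1\le cd$, let $f_0:K\to\mathcal M$ be continuous, and let $\varphi_1,\dots,\varphi_M$ be 1-Lipschitz. Then there is a homotopy $f_s:K\to\mathcal M$, $0\le s\le T$, with*
$$\varphi_i(f_s(p))\le P_s\varphi_i(f_0(p))+\eta\qquad\text{for all }i,s,p .$$

**Proof.** Let $k=\dim K$ and $h=T/J$. Given $f=f_{jh}$, consider the $MJ$ functions
$$F_{il}(p,z)=P_{lh}\varphi_i\big(E_h(f(p),\Pi_{f(p)}z)\big),\qquad0\le l<J .$$
They are bounded, continuous and $2L_T\sqrt{2h/d}$-Lipschitz in $z\in\mathbb R^n$. After rescaling them, take $Z$ from (A.2), and put
$$f_{(j+1)h}(p)=E_h\big(f(p),\Pi_{f(p)}Z(p)\big).$$
By Lemma B.1,
$$P_{lh}\varphi_i\circ f_{(j+1)h}\le P_{(l+1)h}\varphi_i\circ f_{jh}+\zeta,$$
where
$$\zeta=CL_T\Big(h^{3/2}+\sqrt{h\,(k+1+\log MJ)/d}\Big).$$
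Iteration gives $\varphi_i\circ f_{jh}\le P_{jh}\varphi_i\circ f_0+J\zeta$.

Between consecutive times, multiply the displacement inside $\pi$ by a factor running from $0$ to $1$. This moves points by at most $C\sqrt h$. By (B.5), the total error is at most $J\zeta+C\sqrt h$. It is at most $\eta$ if we choose first $J$ large and then $c$ small. ∎

**Proof of Proposition 4.3.** Primes denote the objects attached to the second pair. Set
$$a=\tau/24,\qquad t=T_a,\qquad L=L_t,\qquad\varepsilon=a/(28L),\qquad T=T_\varepsilon\ge t .$$
Take $c$ small enough for (B.7) and for the applications of (B.3), Lemma B.3 and Lemma B.4 below. These involve finitely many constants, all determined by $\tau$ and $A$.

Let $k=\lfloor cd\rfloor$, and let $K$ denote any complex of dimension at most $k+1$. Since $cd\ge1$, we have $\dim(K\times[0,1])+1\le4cd$. Put $g=\operatorname{dist}(\cdot,\mathcal M')$ and $g'=\operatorname{dist}(\cdot,\mathcal M)$. Every step below also holds with the two pairs exchanged.

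The hypothesis implies that
$$\max_{\mathcal M}P_T\varphi\le\max_{\mathcal M'}P'_T\varphi+13\varepsilon\qquad\text{for every 1-Lipschitz }\varphi.\tag{B.8}$$
In particular, $P_Tg\le13\varepsilon$.

*Step 1: $P_sg\le3a$ on $\mathcal M$ for all $s\ge t$.*

By (B.3), (B.7) and invariance, $\mu(g\ge14\varepsilon)\le\rho/8$. Suppose that $P_tg(x)>3a$. Then (B.3) gives $\nu_x^t(g\ge2a)\ge1/2$, and Lemma B.3 gives $\mu(g\ge a)\ge\rho$. This is impossible because $14\varepsilon<a$. The semigroup property extends the bound to all $s\ge t$.

Define the *core*
$$\mathcal K=\{x\in\mathcal M:P_sg(x)\le5a\text{ for all }0\le s\le t\},$$
and define $\mathcal K'\subseteq\mathcal M'$ in the same way. On $\mathcal K$ we have $g\le5a$, so $\pi'$ is defined there.

*Step 2: every map $f:K\to\mathcal M$ is homotopic to a map $\tilde f$ with $\tilde f(K)\subseteq\mathcal K$ and $\pi'\tilde f(K)\subseteq\mathcal K'$.*

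By (B.5), there is a set $\Sigma\subset[0,t]$ of bounded size such that, for every $s\in[0,t]$, some $\sigma\in\Sigma$ satisfies $|P_sg-P_\sigma g|\le a$ and $|P'_sg'-P'_\sigma g'|\le a$. Using (B.2), extend $P_\sigma g/L$ and $P'_\sigma g'/L$ to 1-Lipschitz functions $\varphi_\sigma$ and $\varphi'_\sigma$ on $\mathbb R^n$. By Step 1 and (B.8), on $\mathcal M$ we have
$$P_Tg\le13\varepsilon,\qquad P_T\varphi_\sigma\le3a/L,\qquad P_T\varphi'_\sigma\le3a/L+13\varepsilon .$$
Apply Lemma B.4 to these functions with $\eta=\varepsilon$, and let $\tilde f=f_T$. Then
$$|\pi'\tilde f-\tilde f|\le14\varepsilon,\qquad\varphi_\sigma\circ\tilde f\le4a/L,\qquad\varphi'_\sigma\circ\pi'\tilde f\le3a/L+28\varepsilon=4a/L .$$
Both inclusions follow from the choice of $\Sigma$.

*Step 3: if $f_0,f_1:K\to\mathcal K$ are homotopic in $\mathcal M$, then $\pi'f_0$ and $\pi'f_1$ are homotopic in $\mathcal M'$.*

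Apply Lemma B.4 to the given homotopy $K\times[0,1]\to\mathcal M$, with the function $g$, the time $t$ and $\eta=a$. By the definition of the core, the two ends stay in $\{g\le6a\}$ throughout the deformation. By Step 1, the whole deformed homotopy lies in $\{g\le4a\}$ at time $t$. Thus $f_0$ and $f_1$ are homotopic within $\{g\le\tau/4\}$. Compose this homotopy with $\pi'$.

*Step 4: conclusion.*

Write $[K,\mathcal M]$ for the set of homotopy classes of maps. By Steps 2 and 3, there is a well-defined map
$$\Theta:[K,\mathcal M]\to[K,\mathcal M'],$$
obtained by choosing a representative with values in $\mathcal K$ and composing with $\pi'$. It commutes with precomposition by maps between complexes of dimension at most $k+1$. Define $\Theta'$ symmetrically.

Since $\pi'\tilde f$ takes values in $\mathcal K'$, we have $\Theta'\Theta[f]=[\pi\pi'\tilde f]$. Projecting the segment from $\tilde f(p)$ to $\pi'\tilde f(p)$ onto $\mathcal M$ shows that this class is $[f]$. Hence $\Theta$ and $\Theta'$ are inverse bijections.

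Let $i:K\to\mathcal M$ and $i':K'\to\mathcal M'$ be the inclusions of the $(k+1)$-skeleta. By cellular approximation, there are maps $u:K\to K'$ and $v:K'\to K$ with $[i'u]=\Theta[i]$ and $[iv]=\Theta'[i']$. Then
$$[ivu]=\Theta'[i'u]=[i],\qquad[i'uv]=\Theta[iv]=[i'].$$
The inclusions induce isomorphisms on homotopy, homology and cohomology in degrees at most $k$. Therefore so do $vu$ and $uv$, and consequently $i'u$. ∎

### B.4 Completion of the proof

**Proof of Theorem 3.1.** Take $\varepsilon$ from Proposition 4.3, and take $c$ small enough for Propositions 4.2 and 4.3.

Suppose first that $B+1\le cd$, and use Algorithm 1. Every test satisfies $|\psi(Y_i)-\psi(X_i)|\le\varepsilon$. Chernoff's inequalities give
$$\mathbb P\big(\mathrm{Bin}(N,\rho)\le\rho N/2\big)\le e^{-\rho N/8},\qquad\mathbb P\big(\mathrm{Bin}(N,\rho/8)>\rho N/2\big)\le e^{-\rho N/8}.$$
Hence the true pair is compatible with probability at least $1-|\mathcal N|^{m+1}e^{-\rho N/8}$. This is at least $1-\delta$ when
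$$N\ge8e^{B+1}\big((m+1)\,n\,d^{C'}+\log(1/\delta)\big),$$
which follows from $N\ge n\,d^Ce^{2B}\log(2/\delta)$ for $C$ large. On this event, Propositions 4.2 and 4.3 apply to the true pair and the returned pair.

Suppose now that $B+1>cd$. Here the covering argument of [NSW08] suffices. Put $r=\tau/20$. By Lemma B.2, every ball $\{x\}^r$ has measure at least $\rho_0=e^{-C(B+1)}$. So a maximal subset of $\mathcal M$ with mutual distances greater than $2r$ has at most $1/\rho_0$ points.

If $N\ge\rho_0^{-1}\log(1/(\rho_0\delta))$, then with probability at least $1-\delta$ each of these points is within $r$ of some $X_i$. Round the $Y_i$ to a fine finite grid. On this event, the rounded set is within Hausdorff distance $4r$ of $\mathcal M$. Return any member of $\mathcal C$ within Hausdorff distance $4r$ of the rounded set.

The true and returned manifolds are then within Hausdorff distance $8r<\tau/2$. Projecting segments as in Step 4 shows that their nearest-point projections are inverse homotopy equivalences. ∎

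## Appendix C. Proof of Theorem 3.2

An estimator that succeeds with probability $3/4$ under two hypotheses with different answers forces the laws of the data to be at total variation distance at least $1/2$. We also use the logarithmic Sobolev inequality on a round $j$-sphere of radius $r$ [BGL14]:
$$\operatorname{Ent}(f^2)\le\frac{2r^2}j\int|\nabla f|^2 .$$
It passes to products. It also passes to images under a Lipschitz map, with the constant multiplied by the square of the Lipschitz constant.

**Part 1.** Let $M=\lfloor e^B\rfloor$. By comparing volumes, the ball of radius $9/10$ in $\mathbb R^{d+1}$ contains at least $(9/4)^{d+1}\ge M$ points at mutual distances at least $2/5$. Take the union of the $d$-spheres of radius $1/10$ about $M$ of these points, or about $M-1$ of the same points, with the uniform measure.

Both unions have reach $1/10$. The entropy splits into the entropy within the components and the entropy of the component means. The latter is at most $\log M\int f^2d\mu$, so H3 holds. The two measures are at total variation distance $1/M$. Hence $N\ge M/2\ge e^B/4$.

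**Part 2.** Constants in this part depend on $\ell$. By padding with zeros, we may assume that $n=C_0d$, with $C_0$ a large integer. For $i\in\{\ell,\ell+1\}$, let $G$ be an $n\times(d+1)^i$ standard Gaussian matrix, and define
$$\Phi_i:S^d\to\mathbb R^n,\qquad\Phi_i(x)=\frac{Gx^{\otimes i}}{2\sqrt n}.$$

Consider the unit tensors that lie in $E^{\otimes i}$ for some four-dimensional subspace $E$. Each is a bounded combination of $4^i$ unit product tensors, so this set has Gaussian width $O(\sqrt d)$. Gordon's theorem [Gor88] states that, on a set of unit vectors of Gaussian width $w$, one has $\big||Gv|-\sqrt n\big|\le w+s+1$ with probability at least $1-2e^{-s^2/2}$. So, with probability tending to one, $G/\sqrt n$ changes the norms of all these tensors by a factor of at most $2$.

On this event, $|\Phi_i|\le1$, and the first three derivatives of $\Phi_i$ are bounded in operator norm. Since $|x^{\otimes i}-y^{\otimes i}|^2=2-2\langle x,y\rangle^i$, the map $\Phi_i$ is a uniformly bi-Lipschitz embedding of $S^d$ for odd $i$, and of $\mathbb{RP}^d$ for even $i$. These spaces have different $H_1$.

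Give the image the push-forward of the uniform measure. Taylor's formula and the bi-Lipschitz bound give (B.1), hence H1, with $\tau$ independent of $d$. Up to an additive constant, $\log q$ equals $-\frac12\log\det$ of the induced metric relative to the round one. Its first two derivatives in unit directions are traces of bounded $d\times d$ matrices, and the two Levi-Civita connections differ by a bounded tensor. This gives H2. The Lipschitz bound gives H3 with $B=0$.

Condition on the underlying uniform points $x_1,\dots,x_N$. Up to the common scale factor, the $n$ rows of the data matrix are independent Gaussian vectors with covariance $\Gamma_{ab}=\langle x_a,x_b\rangle^i$. By Pinsker's inequality, their law is within total variation distance $C\sqrt n\,\|\Gamma-I\|_{HS}$ of the law with $\Gamma=I$. The expectation of this bound is at most $C\sqrt n\,Nd^{-\ell/2}$, for both values of $i$. Therefore
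$$\tfrac12-o(1)\le CNd^{(1-\ell)/2}.$$

**Part 3.** Fix a smooth regular embedded arc $\gamma=(\alpha,\beta):[0,\pi]\to\mathbb R^2$ in the closed unit disc, with $\alpha>0$ on $[0,\pi]$ and $\beta>0$ on $(0,\pi)$, such that
$$\gamma(\theta)=\big(\cos\tfrac\theta2,\sin\tfrac\theta2\big)\ \text{ for }\theta\le\tfrac{2\pi}3,\qquad\gamma(\theta)=\big(\tfrac12,\pi-\theta\big)\ \text{ near }\theta=\pi .$$
Let $\xi,\zeta$ be uniform on $S^j$, and let $\theta$ have density proportional to $\sin^j\theta$, all independent. The law $\mu_0$ of $(\cos\frac\theta2\,\xi,\sin\frac\theta2\,\zeta)$ is uniform on $S^d$. The law $\mu_1$ of $(\alpha(\theta)\xi,\beta(\theta)\zeta)$ is carried by a smooth hypersurface $\mathcal M_1\cong S^j\times S^{j+1}$. The Betti numbers $b_j$ are $0$ and $1$, respectively.

We check that $(\mathcal M_1,\mu_1)$ satisfies H1–H3 with absolute constants.

* For H1, the nearest-point problem for $(y_1,y_2)$ reduces to the planar problem for $(|y_1|,|y_2|)$. So the reach is at least that of the fixed smooth curve obtained by reflecting $\gamma$ in both axes.
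* For H2, up to an additive constant,
$$\log q=j\log\frac{\sin\theta}{\alpha\beta}-\log|\gamma'|.$$
Both logarithms are fixed smooth functions, even about the endpoints. The Hessian of such a function $U$ has eigenvalues $\ddot U$, $\dot U\dot\alpha/\alpha$ and $\dot U\dot\beta/\beta$, where dots denote arclength derivatives. These are bounded.
* For H3, the bound $\beta\le C\sin\theta$ shows that $\mu_1$ is the image of the uniform measure on $S^j\times S^{j+1}$ under a map with an absolute Lipschitz constant. So H3 holds with $B=0$.

The two random points coincide unless $\theta>2\pi/3$. Comparison with the interval $[5\pi/12,7\pi/12]$ gives
$$\mathbb P\big(\theta>\tfrac{2\pi}3\big)\le2\Big(\frac{\sin(2\pi/3)}{\sin(5\pi/12)}\Big)^j\le2\,(9/10)^j .$$
Hence $N\ge(10/9)^j/4$. ∎
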